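# Fair Multi-Objective Generalized Linear Bandits: A Smoothed Analysis with a Sharp Threshold in the Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a learner in multi-objective generalized linear bandits can recover the Pareto front and play it uniformly. Low Pareto regret does not imply this, and in the worst case it is impossible. We therefore consider $K$ arbitrary arms in $\mathbb R^d$ and $m$ objectives whose coefficients receive a Gaussian perturbation. We prove that $K^{4/m}/\delta^2$ pulls suffice to recover the front with expected Jaccard index $1-\delta$. This bound omits factors polynomial in $d$, $\log(mK/\delta)$, the inverse perturbation size, and the noise and conditioning constants. If $m\ge d$, or if the arms are binary, the factor $K^{4/m}$ disappears. For every $m<d$, some arm sets require order $K^{1/(m+1)}$ pulls, so the threshold $m=d$ is exact. We also determine the price of fairness. For fixed $m\ge d\ge2$, horizon $T$ and $K\ge T^2$, the best unfairness that can be guaranteed with Pareto regret $P\in[\sqrt T,T^{2/3}]$ is $\min\{T,\,T\log K/\sqrt P\}$, up to powers of $\log T$.

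## 1 Introduction

In multi-objective bandits, a learner repeatedly pulls an arm and observes a vector of rewards. Since objectives may conflict, the role of the best arm is taken by the Pareto front, the set of arms that no other arm dominates. Drugan and Nowé [2013] set two goals for the learner. It should stay close to the front, as measured by the Pareto regret, and it should treat the arms on the front evenly.

Lu et al. [2019] brought these goals to large arm sets through a generalized linear model. Their algorithm MOGLB-UCB draws uniformly from an estimated front and has Pareto regret $\tilde O(d\sqrt T)$. Optimizing one objective achieves the same regret, and they reject that solution because it is unfair. Fairness is thus the purpose of their design. It is supported only by experiments on the Jaccard index between the estimated and true fronts.

Proving such a guarantee is difficult. The front may have far more arms than there are rounds, and its gaps may be polynomially small in $K$ even for random coefficients. The estimated front will then contain mistakes, and these must be compared with the unknown, random size of the true front.

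We address this question under smoothed analysis [Spielman and Teng, 2004]: an adversary chooses the arms and coefficients, and the coefficients are then perturbed by Gaussian noise. The table gives the number of pulls needed to reach expected Jaccard index $0.99$. It omits factors polynomial in $d$, $\log(mK)$, the inverse perturbation size and the model constants of Section 3.2.

| Setting | Pulls |
|---|---|
| Arbitrary arms, $m<d$ | at most $K^{4/m}$; at least $K^{1/(m+1)}$ on some arm sets |
| Arbitrary arms, $m\ge d$ | $1$ |
| Binary arms, any $m$ | $1$ |

The polynomial dependence on $K$ therefore weakens as objectives are added, and it vanishes at $m=d$. The upper bounds come from a stability theorem for Pareto fronts (Theorem 1), which does not involve bandits and makes no assumption on gaps.

We then show that a warm-up phase followed by the selection rule of MOGLB-UCB attains the optimal trade-off between regret and unfairness. This holds for fixed $m\ge d\ge2$, $K\ge T^2$ and regret between $\sqrt T$ and $T^{2/3}$, up to powers of $\log T$. Without the warm-up, the same rule can have linear unfairness.

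## 2 Related Work

In this section, we review the two lines of work on which our results build.

### 2.1 Multi-Objective Bandits

Pareto set identification was studied by Auer et al. [2016] and, in linear models, by Kim et al. [2023] and Kone et al. [2025]. Their bounds for exact recovery depend on inverse gaps, which are polynomial in $K$ on the instances of Theorem 4. Their relaxed guarantees allow any number of nearly optimal arms in the output, and so do not control the Jaccard index. Xue et al. [2026] compare identification under several preference orders and show that additional objectives can help.

Xu [2026] bounds the imbalance of pull counts on the front, assuming a separation margin and pulling every arm. Elahi et al. [2026] bound the Bayesian number of dominated pulls under a separation assumption, in terms of the entropy of the front. Our results need no separation and apply when most arms are never pulled.

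### 2.2 Smoothed Analysis

For one objective over binary solutions, isolation lemmas show that a randomly perturbed optimum is stable [Mulmuley et al., 1987; Beier and Vöcking, 2006]. For several objectives, Röglin and Teng [2009], Moitra and O'Donnell [2012] and Brunsch and Röglin [2015] obtain smoothed bounds on Pareto sets that are polynomial for fixed $m$ but exponential in $m$. We ask only that most of the front be stable, which permits a polylogarithmic dependence on $m$.

Our proofs borrow three ideas. Mixing each objective with the others is the $\alpha$-domination of Ikeda et al. [2001]. Replacing a count by the event that a random sample hits the counted set follows Clarkson and Shor [1989]. The bound on the average sensitivity of circuits is due to Boppana [1997].

## 3 Smoothed Multi-Objective Generalized Linear Bandits

This section gives the notation, the model and the algorithm, followed by the main results.

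### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $[m]=\{1,\dots,m\}$. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_j$, and inequalities between vectors hold in every coordinate. The smallest singular value is $s_{\min}$, and TV is total variation distance. The letter $C$ denotes absolute constants.

Let $\ell(u)=u\ln(e/u)$ for $0<u\le1$ and $\ell(u)=1$ for $u>1$. By concavity, $\ell(cu)\le c\,\ell(u)$ for $c\ge1$.

### 3.2 Learning Model

**Problem Formulation**

The arm set $\mathcal X\subset\mathbb R^d$ has $K\ge2$ elements. A *difference* is a vector $v=x'-x$ with distinct $x,x'\in\mathcal X$. In round $t\in[T]$, the learner pulls $x_t\in\mathcal X$ and observes
$$y_t^i=\mu_i(\theta_i^\top x_t)+\eta_t^i,\qquad i\in[m].$$
The links $\mu_i$ are known. The matrix $\Theta$ with rows $\theta_i^\top$ is unknown.

**Assumption 1** We have $\|\theta_i\|\le D$ for all $i$ and $\|x\|\le1$ for all arms.

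**Assumption 2** Each link is continuously differentiable, with $0<\kappa\le\mu_i'\le L$ on $[-D,D]$.

**Assumption 3** Given $\Theta$, the past and $x_t$, each $\eta_t^i$ is centered and $R$-sub-Gaussian.

Fix arms $b_1,\dots,b_d$, with repetitions allowed, and a number $\rho\ge1$ such that every difference can be written as $v=\sum_jc_jb_j$ with $\|c\|\le\rho\|v\|$. Such a choice always exists. Some parameter of this kind is needed, since shrinking all arms preserves the front and destroys the signal.

If $\mathcal X$ contains an orthonormal basis of its span, we can take $\rho=1$. We call $\mathcal X$ *binary* if $\mathcal X\subseteq\{0,d^{-1/2}\}^d$. In that case we can take $\rho=2d$: by Cramer's rule, a basis of arms with maximal volume gives $|c_j|\le2$, while $\|v\|\ge d^{-1/2}$.

**Definition 1 (Smoothed instance)** Fix $\mathcal X$, centers with $\|\theta_i^0\|\le D$, and $0<\sigma\le D$. Let $\theta_i=\theta_i^0+\sigma g_i$ with independent $g_i\sim N(0,I_d)$. Suppose that the event $\mathcal B=\{\max_i\|\theta_i\|\le D\}$ has probability at least $1/2$. A smoothed instance draws $\Theta$ from this law conditioned on $\mathcal B$.

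We use $\mathbb E,\Pr$ for the conditioned law and $\mathbb E_0,\Pr_0$ for the unconditioned law. Thus $\mathbb EZ\le2\,\mathbb E_0[Z1_{\mathcal B}]$ for $Z\ge0$. Our algorithm does not know the centers, while our lower bounds allow the learner to know the entire law.

**Performance Metric**

A vector $p$ dominates $q$ if $p\ge q$ and $p\ne q$. The Pareto front of a map $\mathcal X\to\mathbb R^m$ consists of the arms whose values are not dominated. Let $\mathcal O(\Theta)$ be the front of $x\mapsto\Theta x$. Since the links are strictly increasing, the front of the mean rewards is $\mathcal O^*=\mathcal O(\Theta)$.

**Definition 2 (Pareto regret)**
$$PR(T)=\sum_{t=1}^T\max_{x\in\mathcal X}\min_{i\in[m]}\big(\mu_i(\theta_i^\top x)-\mu_i(\theta_i^\top x_t)\big).$$

**Definition 3 (Jaccard index and unfairness)** Let $JI(A,B)=|A\cap B|/|A\cup B|$. If $\pi_t$ is the law of $x_t$ given the previous arms and rewards, the unfairness is
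$$U(T)=\sum_{t=1}^T\mathrm{TV}\big(\pi_t,\mathrm{Unif}(\mathcal O^*)\big).$$

Unfairness concerns the distribution used in each round, since pull counts cannot be balanced when the front has more than $T$ arms. The two notions are related by
$$\mathrm{TV}(\mathrm{Unif}(A),\mathrm{Unif}(B))=1-\frac{|A\cap B|}{\max\{|A|,|B|\}}\le1-JI(A,B).\tag{1}$$

### 3.3 Algorithm

Let $V_t=I+\sum_{s<t}x_sx_s^\top$, and define
$$\hat\theta_{t,i}=\arg\min_{\|\theta\|\le D}\ \frac\kappa2\|\theta\|^2+\sum_{s<t}\Big(\int_0^{\theta^\top x_s}\mu_i(z)\,dz-y_s^i\,\theta^\top x_s\Big),\tag{2}$$
$$\beta=D+\frac R\kappa\sqrt{d\ln(1+T/d)+2\ln(mT)}.$$

**Algorithm 1** (input: an integer $n$ with $dn\le T$)

1. Pull each of $b_1,\dots,b_d$ exactly $n$ times.
2. In each later round, compute $u_{t,i}(x)=\hat\theta_{t,i}^\top x+\beta\|x\|_{V_t^{-1}}$ for all $i$ and $x$.
3. Let $\mathcal O_t$ be the Pareto front of $x\mapsto(u_{t,i}(x))_{i\in[m]}$, and draw $x_t$ uniformly from $\mathcal O_t$.

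Steps 2 and 3 are the selection rule of Lu et al. [2019]. We replace their online Newton step by the standard estimator (2) to keep the analysis self-contained. Like theirs, the algorithm enumerates the arms.

### 3.4 Theoretical Guarantees

For $\epsilon\in\mathbb R$, define
$$\mathcal F_\epsilon=\big\{x\in\mathcal X:\ \text{no arm }x'\ne x\text{ satisfies }\Theta(x'-x)\ge\epsilon\|x'-x\|\mathbf 1\big\}.$$
For $\epsilon>0$, we have $\mathcal F_{-\epsilon}\subseteq\mathcal O^*\subseteq\mathcal F_\epsilon$. The same inclusions hold for the front of any matrix whose rows are at distance less than $\epsilon$ from those of $\Theta$. We measure the instability of the front by
$$S(\epsilon)=\mathbb E\Big[1-\frac{|\mathcal F_{-\epsilon}|}{|\mathcal F_\epsilon|}\Big].$$

**Theorem 1 (Stability)** *Let $\Gamma=K^{2/m}$ if $m<d$, and $\Gamma=\min\{K^{2/m},d^{3/2}\}$ if $m\ge d$. For every smoothed instance and every $\epsilon>0$:*

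*(a) $S(\epsilon)\le C\,(d+mD^2/\sigma^2)\,\ln K\cdot\ell(\Gamma\epsilon/\sigma)$.*

*(b) If $m\ge2\ln K+4$, then $S(\epsilon)\le C\,D\sigma^{-2}\ln^{7/2}(mK)\,\epsilon$.*

*(c) If $\mathcal X$ is binary, then $S(\epsilon)\le C\,d\,\sigma^{-1}\ln^{7/2}(mK)\,\epsilon$.*

**Remark.** Part (b) is independent of the dimension. Part (c) is an isolation lemma for most of the front, with any number of objectives.

Stability yields the following guarantee for Algorithm 1.

**Theorem 2** *Let $n\ge1$ and $\epsilon_n=3\beta\rho/\sqrt n$. For every fixed $\Theta$, under Assumptions 1–3, with probability at least $1-1/T$,*
$$PR(T)\le2LDdn+2L\beta\sqrt{2dT\ln(1+T/d)}.$$
*On a smoothed instance, for $dn<t\le T$,*
$$\mathbb E[1-JI(\mathcal O_t,\mathcal O^*)]\le S(\epsilon_n)+1/T.$$
*Consequently, $\mathbb E\,U(T)\le dn+T\,S(\epsilon_n)+1$.*

**Corollary 1** *Let $H=1$ if $m\ge d$ or $\mathcal X$ is binary, and $H=K^{4/m}$ otherwise. On a smoothed instance, for any $\delta\in(0,1)$,*
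$$\mathrm{poly}\Big(d,\ \rho,\ \frac{D+R/\kappa}{\sigma},\ \ln\frac{mK}{\delta}\Big)\cdot\frac H{\delta^2}$$
*pulls suffice to output a set $\hat{\mathcal O}$ with $\mathbb E\,JI(\hat{\mathcal O},\mathcal O^*)\ge1-\delta$.*

We now turn to lower bounds. Call a smoothed instance *standard* if it has identity links, independent $N(0,1)$ noise, $D=2$ and $\rho=1$.

**Theorem 3** *Let $1\le m<d$ and $K^{1/(m+1)}\ge10^5m^2(T+64md)$. There is a standard instance with at most $K$ arms and $\sigma=1/(8\sqrt{md})$ on which every algorithm has*
$$\Pr(x_t\in\mathcal O^*)\le1/4\quad\text{for all }t\le T.$$
*Hence $\mathbb E\,U(T)\ge3T/4$, and every estimate of the front from $T-1$ pulls has expected Jaccard index at most $1/4$.*

**Remark.** Fix $m$ and $d$. Corollary 1 and Theorem 3 show that a sample bound polylogarithmic in $K$, and otherwise depending only on the model constants, holds for all arm sets if and only if $m\ge d$. Below this threshold, the optimal exponent of $K$ lies between $1/(m+1)$ and $4/m$.

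**Theorem 4** *For $m\ge d\ge2$, there are $c,\sigma,T_0>0$, depending only on $m$ and $d$, with the following property. For all $T\ge T_0$ and $K\ge T^2$, there is a standard instance with $K$ arms and perturbation size $\sigma$ on which every algorithm satisfies*
$$\mathbb E\,U(T)\ge cT\min\Big\{1,\frac{\ln K}{\sqrt{1+\mathbb E\,PR(T)}}\Big\}\quad\text{and}\quad\mathbb E\,U(T)\ge c\min\big\{T,(T\ln K)^{2/3}\big\}.$$
*On this instance, Algorithm 1 with $n=0$ has $\mathbb E\,U(T)\ge cT$.*

**Remark.** Fix $m\ge d$ and the model constants. Theorems 1(a) and 2 give
$$\mathbb E\,PR(T)=O(n+\sqrt T\ln T),\qquad\mathbb E\,U(T)=O\Big(n+\frac{T\ln K\,\ln^{3/2}T}{\sqrt n}\Big).$$
For $\sqrt T\le n\le T^{2/3}$, this bound and the trivial $U(T)\le T$ match Theorem 4 up to powers of $\ln T$, including the dependence on $\ln K$. In particular, $n=\lceil\sqrt T\rceil$ keeps the worst-case $\tilde O(d\sqrt T)$ regret of Lu et al. [2019]. It also gives smoothed unfairness $\tilde O(T^{3/4}\ln K)$, where $\tilde O$ hides powers of $\ln T$.

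## 4 Analysis

We use three published results.

**Fact 1** [Sankar et al., 2006, Theorem 3.3] If $B$ is a fixed $k\times k$ matrix plus a matrix of independent $N(0,\tau^2)$ entries, then $\Pr(s_{\min}(B)\le t)\le2.35\sqrt k\,t/\tau$.

**Fact 2** [Boppana, 1997] Let $f:\{0,1\}^k\to\{0,1\}$ be computed from literals by a depth-three AND/OR circuit with unbounded fan-in and size at most $s$, where $s\ge2$. For uniform $\omega$, the expected number of bits whose flip changes $f(\omega)$ is at most $C\ln^2s$.

**Fact 3** [Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11] For each $i$, with probability at least $1-\delta$, all $t\le T$ satisfy
$$\Big\|\sum_{s<t}\eta_s^ix_s\Big\|_{V_t^{-1}}^2\le R^2\big(d\ln(1+T/d)+2\ln(1/\delta)\big).$$
Moreover, $\sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le2d\ln(1+T/d)$ always holds.

### 4.1 Proof of Theorem 1(a)

The idea is to trap $\mathcal F_{-\epsilon}$ and $\mathcal F_\epsilon$ between two nearby members of a nested family of fronts. Along such a family, the logarithm of the size changes by at most $\ln K$ in total.

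For nonempty $I\subseteq[m]$, define
$$w_I=\frac1{|I|}\sum_{i\in I}\theta_i,\qquad\gamma_I=\min_v\frac1{|I|}\sum_{i\in I}\frac{|\theta_i^\top v|}{\|v\|},$$
where $v$ ranges over differences. For $\epsilon\ge0$, any number $y\ge-\epsilon$ satisfies $y\ge|y|-2\epsilon$. Therefore
$$\theta_i^\top v\ge-\epsilon\|v\|\ \text{ for all }i\in I\quad\Longrightarrow\quad w_I^\top v\ge(\gamma_I-2\epsilon)\|v\|.\tag{3}$$

**Lemma 1** *For $t>0$, we have $\Pr_0(\gamma_I\le t)\le K^2(3t/\sigma)^{|I|}$ and $\Pr_0(\gamma_{[m]}\le t)\le20\,\Gamma t/\sigma$.*

*Proof.* Let $k=|I|$. For fixed $v$, the vector $(\theta_i^\top v/\|v\|)_{i\in I}$ has density at most $(2\pi\sigma^2)^{-k/2}$. The $\ell_1$ ball of radius $kt$ has volume $(2kt)^k/k!\le(2et)^k$. A union bound over differences proves the first claim. Since $\min\{1,z^m\}\le z$, it also gives $\Pr_0(\gamma_{[m]}\le t)\le3K^{2/m}t/\sigma$.

If $m\ge d$, take $\lfloor m/d\rfloor\ge m/(2d)$ disjoint $d\times d$ blocks $B_j$ of rows. Then $\gamma_{[m]}\ge\frac1m\sum_js_{\min}(B_j)$. So $\gamma_{[m]}\le t$ forces at least half of the blocks to have $s_{\min}(B_j)\le4dt$. By Fact 1 and Markov's inequality, this has probability at most $2\cdot2.35\cdot4\,d^{3/2}t/\sigma$. □

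**Step 1: a nested family.** Write $w=w_{[m]}$ and $\gamma=\gamma_{[m]}$. Almost surely, $\gamma>0$ and $w\ne0$. For $s\in\mathbb R$, let
$$\Theta_s=\Theta+(e^s-1)\mathbf 1w^\top.$$
This multiplies the mean row by $e^s$ and preserves the deviations from it. Hence $(\Theta_s)_{s'}=\Theta_{s+s'}$.

If $\Theta v\ge0$ and $\Theta v\ne0$, then $w^\top v>0$, so $\Theta_sv>0$ for $s>0$. It follows that $\mathcal O(\Theta_s)$ shrinks as $s$ grows. We also have
$$\|\Theta_sv\|_1\le(1+|e^s-1|)\|\Theta v\|_1\le e^{|s|}\|\Theta v\|_1.$$
Applying this in both directions shows that $s\mapsto\ln\gamma(\Theta_s)$ is 1-Lipschitz.

**Step 2: trapping the fronts.** Let $a=a(\Theta)=\min\{2\epsilon/\gamma,1/2\}$. We claim that if $a<1/2$, then
$$\mathcal O(\Theta_a)\subseteq\mathcal F_{-\epsilon}\subseteq\mathcal F_\epsilon\subseteq\mathcal O(\Theta_{-a}).\tag{4}$$

Suppose that $\Theta v\ge-\epsilon\|v\|\mathbf 1$. Since $\gamma>4\epsilon$, (3) gives $w^\top v>\gamma\|v\|/2$. Then $(e^a-1)w^\top v>\epsilon\|v\|$, so $\Theta_av>0$. This proves the first inclusion.

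Suppose next that $\Theta_{-a}v\ge0$, that is, $\Theta v\ge(1-e^{-a})(w^\top v)\mathbf 1$. Averaging the coordinates gives $w^\top v\ge0$, and hence $\Theta v\ge0$. By (3) with $\epsilon=0$, we get $w^\top v\ge\gamma\|v\|$. As $1-e^{-a}\ge a/2$, we obtain $\Theta v\ge\epsilon\|v\|\mathbf 1$. This proves the last inclusion.

Let $F(\Theta)=\ln|\mathcal O(\Theta)|\in[0,\ln K]$. By (4) and $1-z\le\ln(1/z)$,
$$1-\frac{|\mathcal F_{-\epsilon}|}{|\mathcal F_\epsilon|}\le2a+F(\Theta_{-a})-F(\Theta_a).\tag{5}$$
This also holds when $a=1/2$, because the right side is then at least 1.

**Step 3: averaging along the family.** Under $\Pr_0$, the vector $w$ has law $N(w^0,\sigma^2I_d/m)$ with $\|w^0\|\le D$, and it is independent of $\Theta-\mathbf 1w^\top$. Write $w=e^s\omega$ with $\|\omega\|=1$, and condition on $\omega$ and $\Theta-\mathbf 1w^\top$.

The matrix $\Theta$ now ranges over a single family from Step 1, so we regard $a$ and $F$ as functions of $s$. In polar coordinates, the conditional density of $s$ is
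$$p(s)\propto\exp\Big(d\cdot s-\frac m{2\sigma^2}\|e^s\omega-w^0\|^2\Big).$$
It satisfies
$$(\ln p)'(s)=d+\frac m{\sigma^2}e^s(\omega^\top w^0-e^s)\le d+\frac{mD^2}{4\sigma^2}.$$

Put $\Lambda=1+d+mD^2/(4\sigma^2)$ and $\bar a=\int a(s)p(s)\,ds$. Since $\ln a$ is 1-Lipschitz, we have $a(s-r)p(s-r)\ge e^{-\Lambda r}a(s)p(s)$ for $r\ge0$. Integrating over $r$ gives
$$a(s)p(s)\le\Lambda\bar a\quad\text{for every }s.\tag{6}$$

Fix $s_0$. If $|s-s_0|\le a(s)$, then $|s-s_0|\le1/2$, so $a(s)/a(s_0)\in[e^{-1/2},e^{1/2}]$. All such $s$ lie in an interval of length $2\sqrt e\,a(s_0)$. By (6), each of them has $p(s)\le\sqrt e\,\Lambda\bar a/a(s_0)$. Their total probability is thus at most $2e\Lambda\bar a$.

The function $F$ is a nonincreasing step function whose jumps sum to at most $\ln K$. A jump at $s_0$ contributes to $F(s-a(s))-F(s+a(s))$ only if $|s-s_0|\le a(s)$. The conditional expectation of (5) is therefore at most $(2+2e\Lambda\ln K)\bar a$. Removing the conditioning,
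$$S(\epsilon)\le2(2+2e\Lambda\ln K)\,\mathbb E_0a.$$
Finally, Lemma 1 gives
$$\mathbb E_0a\le\int_0^1\min\Big\{1,\frac{40\,\Gamma\epsilon}{\sigma u}\Big\}du=\ell(40\,\Gamma\epsilon/\sigma)\le40\,\ell(\Gamma\epsilon/\sigma).\qquad□$$

### 4.2 Proof of Theorem 1(b) and (c)

To remove the polynomial dependence on $m$, we replace the logarithm by
$$\Phi(q)=\int_{1/K}^1(1-e^{-\tau q})\frac{d\tau}\tau,\qquad q\ge0.$$
This function is increasing and concave, with values in $[0,\ln K]$. For integers $1\le q\le K$, we have $q\Phi'(q)=e^{-q/K}-e^{-q}\ge1/5$. Indeed, this quantity is at least $e^{-1/2}-e^{-1}$ for $q=1$, and at least $e^{-1}-e^{-2}$ otherwise. Concavity gives
$$1-\frac{|\mathcal F_{-\epsilon}|}{|\mathcal F_\epsilon|}\le5\big(\Phi(|\mathcal F_\epsilon|)-\Phi(|\mathcal F_{-\epsilon}|)\big).\tag{7}$$

**Lemma 2** *Fix $\mathcal Y\subseteq\mathcal X$, a nonempty $J\subseteq[m]$, and Borel sets $A_{x,x',i}\subseteq\mathbb R^d$. Let*
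$$N(\Theta)=\#\{x\in\mathcal Y:\ \text{for every arm }x'\ne x\text{ there is }i\in J\text{ with }\theta_i\in A_{x,x',i}\}.$$
*Then, for every $z\in\mathbb R^d$,*
$$\big|\mathbb E_0\Phi(N(\Theta+\mathbf 1z^\top))-\mathbb E_0\Phi(N(\Theta))\big|\le C\ln^{7/2}(mK)\,\|z\|/\sigma.$$

*Proof.* Form $\mathcal Z\subseteq\mathcal Y$ by keeping each arm independently with probability $1-e^{-\tau}$. The probability that $\mathcal Z$ contains a counted arm is $1-e^{-\tau N}$. Since $\int_{1/K}^1d\tau/\tau=\ln K$, it suffices to prove the bound with exponent $5/2$ for each fixed $\mathcal Z$, with $\Phi(N)$ replaced by
$$f(\Theta)=\bigvee_{x\in\mathcal Z}\ \bigwedge_{x'\ne x}\ \bigvee_{i\in J}1\{\theta_i\in A_{x,x',i}\}.$$

Let $\Theta^{(i)}$ be $\Theta$ with row $i$ resampled, and let $p_i=\Pr_0(f(\Theta)\ne f(\Theta^{(i)}))$. We can generate $\Theta$ by drawing two independent copies of each row and choosing between them with a fair bit. Given the copies, each indicator in $f$ is a constant or a literal in these bits. So $f$ is computed by a depth-three circuit of size $O(mK^2)$. Flipping bit $i$ resamples row $i$, and Fact 2 yields
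$$\sum_{i\in J}p_i\le C\ln^2(mK).$$

Differentiating the Gaussian density, and using the independence of $\Theta^{(i)}$ and $g_i$, we get
$$\frac{d}{ds}\mathbb E_0f(\Theta+s\mathbf 1z^\top)\Big|_{s=0}=\frac1\sigma\sum_{i\in J}\mathbb E_0\big[(f(\Theta)-f(\Theta^{(i)}))\,z^\top g_i\big].$$
For $g\sim N(0,1)$ and $\zeta=\sqrt{2\ln m}$, we have $\mathbb E[|g|1\{|g|>\zeta\}]\le1/m$. Term $i$ of the sum is thus at most $\|z\|(\zeta p_i+1/m)$ in absolute value. So the derivative is at most $C\ln^{5/2}(mK)\|z\|/\sigma$ in absolute value. This estimate does not depend on the centers, so it holds at every $s$. Integrating over $s\in[0,1]$ finishes the proof. □

**Proof of (b).** Split $[m]$ into two blocks, each of size at least $\lfloor m/2\rfloor\ge\max\{2,\ln K\}$. For either block $I$, Lemma 1 gives $\Pr_0(\gamma_I\le t)\le(23t/\sigma)^2$. Hence $\mathbb E_0[1/\gamma_I]\le46/\sigma$.

Give each block a threshold. Say that a difference $v$ *passes* a block with threshold $r$ if $\theta_i^\top v\ge r\|v\|$ for all rows of that block. Count the arms $x$ for which no difference $x'-x$ passes both blocks.

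Raising the two thresholds from $-\epsilon$ to $\epsilon$, one after the other, takes this count from $|\mathcal F_{-\epsilon}|$ to $|\mathcal F_\epsilon|$. This splits the difference in (7) into two nonnegative increments.

Consider either increment. One block $I$ has a fixed threshold of at least $-\epsilon$, while the threshold of the other block $J$ changes. Condition on the rows in $I$. We need only consider $\|w_I\|\le D$, since this event contains $\mathcal B$ and depends only on those rows. Let $N_-$ and $N_+$ be the counts before and after the change, as functions of the remaining rows $\Theta_J$.

Suppose that $\gamma_I\ge4\epsilon$, and put $z=4\epsilon w_I/\gamma_I$. By (3), every $v$ that passes $I$ has $z^\top v\ge2\epsilon\|v\|$. Therefore
$$N_+(\Theta_J+\mathbf 1z^\top)\le N_-(\Theta_J).$$
The count $N_+$ has the form required by Lemma 2. Take $A_{x,x',i}=\{\theta:\theta^\top v<\epsilon\|v\|\}$ if $v=x'-x$ passes $I$, and $A_{x,x',i}=\mathbb R^d$ otherwise. The conditional mean of $\Phi(N_+)-\Phi(N_-)$ is thus at most
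$$C\ln^{7/2}(mK)\,\frac{D\epsilon}{\sigma\gamma_I}.$$

If $\gamma_I<4\epsilon$, the same bound holds because $\Phi\le\ln K$ and $\sigma\le D$. Taking expectations and applying (7) proves (b). □

**Proof of (c).** For $r\in\mathbb R^d$, let $N(\Theta;r)$ count the arms $x$ for which no difference $v=x'-x$ satisfies $\Theta v\ge(\sum_jr_j|v_j|)\mathbf 1$. Since $\|v\|\le\|v\|_1$,
$$N(\Theta;-\epsilon\mathbf 1)\le|\mathcal F_{-\epsilon}|\le|\mathcal F_\epsilon|\le N(\Theta;\epsilon\mathbf 1).$$

Raise the coordinates of $r$ from $-\epsilon$ to $\epsilon$ one at a time, and consider step $j$. With $r_j$ set to zero, let $N^1(\Theta)$ and $N^0(\Theta)$ be the numbers of counted arms with $x_j>0$ and $x_j=0$, respectively. Arms of the first kind have $v_j\le0$ for every competitor, and arms of the second kind have $v_j\ge0$. Hence, with $E=\mathbf 1e_j^\top$,
$$N(\Theta;r)=N^1(\Theta+r_jE)+N^0(\Theta-r_jE),$$
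and both terms are nondecreasing in $r_j$. By concavity, the increment of $\Phi(N)$ in step $j$ is at most
$$\big[\Phi(N^1(\Theta+\epsilon E))-\Phi(N^1(\Theta-\epsilon E))\big]+\big[\Phi(N^0(\Theta-\epsilon E))-\Phi(N^0(\Theta+\epsilon E))\big].$$
By Lemma 2, each bracket has $\mathbb E_0$-mean at most $C\ln^{7/2}(mK)\epsilon/\sigma$. Summing over $j$ and applying (7) proves (c). □

### 4.3 Proof of Theorem 2 and Corollary 1

The objective in (2) has Hessian at least $\kappa V_t$ on the feasible ball. Its gradient at $\theta_i$ is $\kappa\theta_i-\sum_{s<t}\eta_s^ix_s$. First-order optimality of $\hat\theta_{t,i}$ therefore gives
$$\kappa\|\hat\theta_{t,i}-\theta_i\|_{V_t}^2\le\Big(\sum_{s<t}\eta_s^ix_s-\kappa\theta_i\Big)^\top(\hat\theta_{t,i}-\theta_i).$$
Apply the Cauchy–Schwarz inequality and Fact 3 with $\delta=1/(mT)$. With probability at least $1-1/T$,
$$\|\hat\theta_{t,i}-\theta_i\|_{V_t}\le\beta\quad\text{for all }i\in[m],\ t\le T.\tag{8}$$
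We work on this event.

The regret argument is that of Lu et al. [2019]. For $t>dn$ and any arm $x$, there is an $i$ with $u_{t,i}(x)\le u_{t,i}(x_t)$, because $x_t\in\mathcal O_t$. By (8),
$$\theta_i^\top x\le u_{t,i}(x)\le u_{t,i}(x_t)\le\theta_i^\top x_t+2\beta\|x_t\|_{V_t^{-1}}.\tag{9}$$
Round $t$ thus costs at most $2L\beta\|x_t\|_{V_t^{-1}}$, and each warm-up round costs at most $2LD$. Fact 3 and Cauchy–Schwarz give the regret bound.

For fairness, note that $V_t\succeq n\sum_jb_jb_j^\top$ after the warm-up. For $v=\sum_jc_jb_j$ and any $z$, it follows that $|z^\top v|\le\|c\|\,\|z\|_{V_t}/\sqrt n$. Hence $\|v\|_{V_t^{-1}}\le\rho\|v\|/\sqrt n$ for every difference $v=x'-x$. By (8) and the triangle inequality,
$$\big|u_{t,i}(x')-u_{t,i}(x)-\theta_i^\top v\big|\le2\beta\|v\|_{V_t^{-1}}<\epsilon_n\|v\|.$$
Both $\mathcal O_t$ and $\mathcal O^*$ therefore lie between $\mathcal F_{-\epsilon_n}$ and $\mathcal F_{\epsilon_n}$. So $JI(\mathcal O_t,\mathcal O^*)\ge|\mathcal F_{-\epsilon_n}|/|\mathcal F_{\epsilon_n}|$. Taking expectations and using (1) proves Theorem 2.

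For the corollary, use Theorem 1(c) for binary arms. For other arm sets, use (b) if $m\ge2\ln K+4$ and (a) otherwise. In every case,
$$S(\epsilon)\le\mathrm{poly}(d,D/\sigma,\ln(mK))\cdot\ell(\sqrt H\epsilon/\sigma).$$
Take $T=dn+1$ and output $\mathcal O_T$. Since $\beta$ grows with $n$ only as $\sqrt{\ln n}$, both $S(\epsilon_n)$ and $1/T$ are at most $\delta/2$ for $n$ of the stated order. □

### 4.4 Proof of Theorem 3

Let $r=3K^{-1/(m+1)}$. Take $\mathcal X$ to be a maximal $r$-separated subset of the unit sphere of $\mathbb R^{m+1}\subseteq\mathbb R^d$ that contains $e_1,\dots,e_{m+1}$. By a volume comparison, it has at most $(3/r)^{m+1}=K$ elements. Every point of that sphere is within distance $r$ of an arm.

Let every center be $e_1$, and let $G=\{\sum_i\|\sigma g_i\|^2\le1/4\}$. Markov's inequality gives $\Pr_0(G)\ge15/16$. On $G$, we have $\|\theta_i\|\le3/2$ and $\theta_i^\top e_1\ge1/2$. In particular, $G\subseteq\mathcal B$.

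Only the first $m+1$ columns matter, so we treat $\Theta$ as an $m\times(m+1)$ matrix. Let $u$ be a unit vector in its kernel.

**Optimal arms are almost orthogonal to $u$.** Let $x$ be an arm and put $h=u^\top x$. The point $y=x-hu+(h^2/2)e_1$ has norm at most $\sqrt{1-h^2}+h^2/2\le1$. So the line $y+\mathbb Ru$ meets the sphere, and some arm $x'$ is within distance $r$ of a point of intersection. On $G$,
$$\theta_i^\top(x'-x)\ge h^2/4-2r\quad\text{for all }i.$$
Thus $x\in\mathcal O^*$ implies $h^2\le8r$.

Let the $m$ columns of $Q_x$ be an orthonormal basis of $x^\perp$ in $\mathbb R^{m+1}$. Write $u=hx+Q_xz$, where $\|z\|=\sqrt{1-h^2}$. Then $\Theta Q_xz=-h\Theta x$. On $G$, every optimal arm consequently satisfies
$$s_{\min}(\Theta Q_x)\le\frac{\sqrt{8r}\cdot\frac32\sqrt m}{\sqrt{1-8r}}\le5\sqrt{mr}.\tag{10}$$

**The learner cannot find such an arm.** Under $\Pr_0$, condition on the first $t-1$ rounds and on $x_t$. The rows of $\Theta$ are then independent Gaussians with covariance
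$$\Big(\sigma^{-2}I+\sum_{s<t}x_sx_s^\top\Big)^{-1}\succeq\tau^2I,\qquad\tau^2=\frac1{T+64md}.$$
So $\Theta Q_{x_t}$ is distributed as a matrix of independent $N(0,\tau^2)$ entries plus an independent matrix. By Fact 1, the probability that $x_t$ satisfies (10) is at most $12m\sqrt r/\tau\le0.07$. Therefore
$$\Pr(x_t\in\mathcal O^*)\le\tfrac{16}{15}\big(0.07+\tfrac1{16}\big)<\tfrac14.$$

The bound on $U(T)$ follows because the TV distance in round $t$ is at least $\pi_t(\mathcal X\setminus\mathcal O^*)$. For a nonempty estimate $\hat{\mathcal O}$, draw $x_T$ uniformly from it and use $JI(\hat{\mathcal O},\mathcal O^*)\le|\hat{\mathcal O}\cap\mathcal O^*|/|\hat{\mathcal O}|$. An empty estimate has Jaccard index zero. □

### 4.5 Proof of Theorem 4

**The instance.** All arms and centers lie in the plane of the first two coordinates. Let $\lambda=\ln(K-2)$ and $s_k=(\ln k)/\lambda$. The arms are
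$$b_\pm=(\pm1,-1)/\sqrt2,\qquad z_k=T^{-1}(s_k,\,-s_k^2/2)\quad(k\in[K-2]).$$
The centers are $\theta_1^0=(1/2,1)$ and $\theta_i^0=(-1/2,1)$ for $i\ge2$. We take $\sigma=1/(200\sqrt{md})$.

Let $G_0$ and $G$ be the events that all rows are within $1/100$ and $1/50$ of their centers, respectively. Then $G_0\subseteq G\subseteq\mathcal B$, and Markov's inequality gives $\Pr(G_0)\ge\Pr_0(G_0)\ge3/4$.

**The front.** On $G$, the arm $z_1=0$ beats both $b_\pm$ by at least $0.3$ in every objective. With $\psi_i=\theta_{i1}/\theta_{i2}$,
$$\theta_i^\top z_k=\frac{\theta_{i2}}{2T}\big(\psi_i^2-(s_k-\psi_i)^2\big).$$
Here $\psi_1\in[0.47,0.54]$, and $\psi_i<0$ for $i\ge2$. Objectives $2,\dots,m$ strictly decrease in $k$, while objective 1 prefers $s_k$ close to $\psi_1$. Hence
$$\mathcal O^*=\{z_1,\dots,z_M\},$$
where $M$ is the smallest index minimizing $|s_k-\psi_1|$. In particular, $|M-e^{\lambda\psi_1}|\le1$.

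**A small shift changes the front.** Let $N$ be the number of pulls of $b_\pm$, and let $\nu=\mathbb E[N1_{G_0}]$. Then
$$\mathbb E\,PR(T)\ge0.3\,\nu,\qquad\mathbb E\,U(T)\ge\nu.\tag{11}$$
Put $\xi=\min\{1/100,\ 1/\lambda,\ (4\nu+1)^{-1/2}\}$. For $\Theta\in G_0$, obtain $\Theta'\in G$ by adding $\xi$ to $\theta_{11}$, and let $M'$ be the size of its front.

Write $Y=e^{\lambda\psi_1}$ and $\alpha=\lambda\xi/\theta_{12}\le1.02$. We have $Y\ge(T^2-2)^{0.47}$ and, since $\nu\le T$, also $\lambda\xi\ge1/(100\sqrt T)$. Thus $Y\alpha\ge4$ once $T\ge T_0$. By (1), the TV distance between the uniform laws on the two fronts is
$$1-\frac M{M'}\ge\frac{Y(e^\alpha-1)-2}{Ye^\alpha-1}\ge\frac{1-e^{-\alpha}}2\ge\frac{\lambda\xi}4.\tag{12}$$

**The shift is hard to detect.** Let $\mathbb E_\Theta$ denote expectation given $\Theta$. By Markov's inequality, the set $A=\{\Theta\in G_0:\mathbb E_\Theta N\le4\nu\}$ has probability at least $1/2$. For $\Theta\in A$, the KL divergence between the laws of the history under $\Theta$ and $\Theta'$ is
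$$\frac{\xi^2}2\,\mathbb E_\Theta\sum_{t\le T}(e_1^\top x_t)^2\le\frac{\xi^2}2(4\nu+1)\le\frac12.$$
By Pinsker's inequality, these laws have common mass at least $1/2$.

The distribution $\pi_t$ is the same function of the history under both laws. For every history, its distances to the two uniform targets sum to at least $\lambda\xi/4$, by (12). Hence
$$\mathbb E_\Theta U(T)+\mathbb E_{\Theta'}U(T)\ge T\lambda\xi/8.$$
The prior density at $\Theta'$ is at least $\exp(-3\cdot10^{-4}/(2\sigma^2))=e^{-6md}$ times the density at $\Theta$. The map $\Theta\mapsto\Theta'$ is a translation, so integrating over $A$ gives
$$\mathbb E\,U(T)\ge\frac{e^{-6md}}{32}\,T\lambda\xi\ge c'\,T\min\Big\{1,\frac{\ln K}{\sqrt{1+\nu}}\Big\},\tag{13}$$
where $c'>0$ depends only on $m$ and $d$.

**Conclusion.** The first claim follows from (13) and the first inequality in (11). For the second claim, use the second inequality in (11) if $1+\nu\ge(T\ln K)^{2/3}$, and use (13) otherwise.

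Finally, consider Algorithm 1 with $n=0$, for which (8) and (9) remain valid. On $G_0$ and the event (8), every pull of $b_\pm$ has $2\beta\|x_t\|_{V_t^{-1}}\ge0.3$. Fact 3 then gives $\nu=O(\beta^2\ln T)=O(\ln^2T)$. Since $\ln K\ge2\ln T$, (13) yields $\mathbb E\,U(T)\ge cT$. □

## 5 Conclusion and Future Work

For Gaussian-perturbed coefficients and fixed model constants, we have shown that polylogarithmically many pulls recover almost all of the Pareto front whenever $m\ge d$ or the arms are binary. For arbitrary arms and $m<d$, the worst-case cost is $K^{\Theta(1/m)}$. For fixed $m\ge d\ge2$ and $K\ge T^2$, a warm-up phase makes the rule of Lu et al. [2019] attain the optimal trade-off between regret and unfairness, up to powers of $\log T$, for regret between $\sqrt T$ and $T^{2/3}$.

Three questions remain open. We have not determined the exact exponent between $1/(m+1)$ and $4/m$. We do not know whether Theorem 1(c) extends to arms whose coordinates take three values. Finally, our bounds count pulls, and it is unclear when the estimated front can be sampled without enumerating the arms.
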